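# A Square-Root Law for Strategic Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how large a cooperative team is needed to experiment as far as $N$ self-interested players. The players face identical two-armed bandits in continuous time, discount at a common rate, and observe all actions and outcomes. Either the risky arm has two types and news follows an arbitrary Lévy process, or the prior is arbitrary and news comes from a one-parameter exponential family in which better arms have higher parameters. In every symmetric Markov perfect equilibrium, the players stop wherever a team of size $\sqrt{2N-1}$ would stop. For no $N$ can this number be lowered. Asymmetric Markov equilibria can go further, but only slowly: where a team of size $2\sqrt N$ would stop, all players together experiment at most at the rate of one. With two types and no bad-news jumps, the bounds do not grow with $N$. Symmetric equilibria then stop wherever a team of two would, and pure-strategy Markov equilibria have at most one experimenter wherever a single agent would stop.

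JEL Classification: C73, D83, H41, O32.

Keywords: strategic experimentation, two-armed bandit, encouragement effect, free-riding, Markov perfect equilibrium.

## Introduction

Fifty hospitals consider an implant that currently looks a little worse than the standard one. Each would learn from any operation performed by the others, so each is tempted to wait. Each also knows that good results of its own would draw the others in, and that their data would be valuable. If the hospitals planned jointly, they would test the implant even at long odds. How long are the odds they accept when they decide separately? Do they behave like a consortium of forty, of ten, or of two?

The two forces at work are the free-rider and encouragement effects of Bolton and Harris (1999). Cripps, Keller and Rady (2002) show that their balance depends on the form that news takes. In their Poisson model, the cut-off belief of the symmetric equilibrium lies strictly between that of a single agent and that of the $N$-agent team, unless one success is fully revealing. In that case encouragement disappears. They also construct two-player equilibria, for fully revealing successes, in which turn-taking nearly reaches the efficient cut-off, though with only one player experimenting at a time. Keller, Rady and Cripps (2005) and Keller and Rady (2010, 2015) develop these findings and extend them to breakdowns.

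This work signs the two effects, one model at a time. It leaves open where between $1$ and $N$ the equilibrium falls, and whether the slowness of turn-taking is avoidable. We answer both questions with bounds that involve no parameter other than $N$.

Our results cover two environments. In the first, the risky arm is good or bad and news is an arbitrary Lévy process. This includes all the models just cited. In the second, the prior is arbitrary and news comes from an ordered exponential family. Examples are Brownian payoffs with a normal prior, and Poisson successes or breakdowns with a gamma prior.

The main result is that, in any symmetric Markov perfect equilibrium, $N$ players stop wherever a team of $\sqrt{2N-1}$ would. The fifty hospitals thus go no further than a consortium of ten. The bound is exact for every $N$: it is approached when news consists of rare, fully revealing breakdowns.

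This case also explains the square root. Set the discount rate to one, and suppose that each unit of breakdown-free experience raises the expected flow payoff by one unit. Once the risky arm pays its way, everybody uses it, and the resulting information is worth about $N$ to each player. Getting there from a flow deficit of $c$ costs $c^2/2$ in total. In the symmetric equilibrium each player is indifferent about contributing, so she fares as if she bore this entire cost. The players therefore accept deficits up to about $\sqrt{2N}$, whereas a team of $M$ accepts deficits up to $M$. The substance of the theorem is that no other prior or news process in our environments does better.

Our second result applies to all Markov perfect equilibria, however intricate the division of labour. Where a team of $2\sqrt N$ would stop, the total intensity of experimentation is at most one. For large groups, slow learning at pessimistic beliefs is thus a feature of every Markov equilibrium.

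Our third result shows that, with two types, any growth of these bounds in $N$ is due to bad news. If beliefs never jump down, the symmetric equilibrium stops wherever a team of two would. No Markov equilibrium then reaches intensity two at those beliefs.

The restriction to Markov strategies matters. Hörner, Klein and Rady (2022) show that history-dependent equilibria with frequent actions can be efficient when news has a Brownian component or arrives in small Poisson jumps. Keller and Rady (2020) treat rich priors and Lévy payoffs, but without discounting, where equilibrium strategies have an explicit form. Our upper bounds do not require solving for equilibrium. The main one compares a player's payoff with a concave transformation of a small team's payoff, and rests on a single property of learning: the team's advantages over the two arms never both increase. The proof of that property uses an observation of Ekström and Vaicenavicius (2015) and Ekström and Wang (2022) on the concentration of posteriors in sequential testing.

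Section 1 describes the bandits and Section 2 studies teams. Section 3 sets up the game and a comparison principle. Section 4 proves the square-root law, Section 5 treats asymmetric equilibria, and Section 6 treats good news. Section 7 concludes. Two technical proofs are in the Appendix.

## 1 The Bandits

A safe arm $S$ pays a known flow $s$. A risky arm $R$ has expected flow payoff $g(\theta)$, where the type $\theta$ is unknown and common to all players. We choose the unit of time so that the discount rate is one.

Throughout, $t$ denotes the cumulative *amount* of experimentation, not calendar time. We write $\pi_t$ for the posterior after $t$ units. We allow either of two environments.

**(A) Two types.** Here $\theta\in\{0,1\}$ and $g(0)<s<g(1)$. Given $\theta$, observations have stationary independent increments, with a law that depends on $\theta$. Let $L_t$ be the likelihood ratio of type 1 to type 0. Given $\theta=0$, $\ln L$ is a Lévy process, possibly sent to $-\infty$ by fully revealing bad news. Given $\theta=1$, fully revealing good news arrives at a rate $\lambda\ge0$.

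**(B) Ordered types.** Let $X$ be a non-deterministic real Lévy process under a reference measure, with $\psi(\theta)=\ln \mathrm E\,e^{\theta X_1}$. Types are real numbers with $\psi(\theta)<\infty$. Given $\theta$, the observations up to $t$ have likelihood $e^{\theta X_t-t\psi(\theta)}$. The function $g$ is nondecreasing. The prior is arbitrary, except that $g$ is integrable and $g-s$ takes both signs with positive probability. We set $\lambda=0$.

In (B), $X$ may for instance be a Brownian motion, a count of successes, or minus a count of breakdowns.

It is convenient to measure payoffs in units of the expected loss $e(\pi)=\mathrm E_\pi(s-g(\theta))^+$. Write $g(\pi)=\mathrm E_\pi g(\theta)$ and define

$$\ell(\pi)=\frac{\mathrm E_\pi(g(\theta)-s)^+}{e(\pi)},\qquad c(\pi)=1-\ell(\pi)=\frac{s-g(\pi)}{e(\pi)}.$$

Thus $\ell$ is the ratio of expected gain to expected loss, and $c$ is the opportunity cost of playing $R$. We write $\ell_t=\ell(\pi_t)$, and likewise for other functions of the belief. The belief at which the arm is known to be good needs no analysis, since everybody plays $R$ there.

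Let $\mathrm P_0$ be the law of the observations when the prior is reweighted in proportion to $(s-g(\theta))^+$. Its density with respect to the players' subjective law is $e(\pi_t)/e(\pi_0)$. In (A) it is the law given $\theta=0$.

We say that a process $Z$ *has drift at most* $\gamma$ if $Z_t-\int_0^t\gamma_v\,dv$ is a local supermartingale under $\mathrm P_0$. "Drift at least" and "drift" are defined analogously. Under $\mathrm P_0$, $e^{\lambda t}\ell_t$ is a martingale, so $c$ has drift $\lambda\ell\ge0$. Moreover $\ell_t\to0$ almost surely, because unlimited experimentation reveals $\theta$.

## 2 The Team Problem

A team of $M$ agents who all play $R$ accumulates $t$ units of experimentation by calendar time $t/M$. Its value per member is

$$V_M(\pi_0)=s+\sup_\tau \mathrm E\int_0^\tau \frac1M\,e^{-t/M}\,[g(\pi_t)-s]\,dt .$$

Experimenting more slowly multiplies the integrand by a nonincreasing factor in $[0,1]$. This amounts to randomising over stopping times and cannot help. We use the formula for every real $M\ge1$; it is also the value of a single agent with discount rate $1/M$. We say that *a team of $M$ stops at $\pi$* if $V_M(\pi)=s$.

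For given $M$, let

$$y=\frac{V_M-s}{e},\qquad w=\frac{V_M-g}{e}=y+c .$$

These are the team's advantages over playing $S$ forever and over playing $R$ forever. A change of measure gives

$$w(\pi_0)=\sup_\tau \mathrm E_0\big[e^{-\tau/M}c_\tau\big],\tag{1}$$

where never stopping yields zero. Hence $c^+\le w\le1$, and $w>0$ because $c_t\to1$. By standard optimal stopping theory, $w_t$ is right-continuous with left limits and has drift at most $w/M$. From any date until $y$ next reaches zero, its drift is exactly $w/M$.

**Lemma 2.1** *(i) Almost surely, for all $v\le t$, either $w_t\le w_v$ or $y_t\le y_v$.*

*(ii) If $y_0=0$, then $w$ has drift at most $c_0/M$.*

PROOF: For $h\ge0$, let $w^h(\pi_0)=\mathrm E_0w_h=\sup_{\tau\ge h}\mathrm E_0[e^{-(\tau-h)/M}c_\tau]$. We first show that

$$w^h(\pi_t)\le w^h(\pi_v)+(\ell_v-\ell_t)^+\qquad\text{for } v\le t.\tag{2}$$

In (A), $c_\tau=1-\ell_0L_\tau$. So $w^h$ is a supremum of affine functions of $\ell$ with slopes in $[-1,0]$, and (2) follows.

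In (B), the posterior is determined by $(t,x)$, where $x=X_t$. Let $\nu^+$ and $\nu^-$ be the probability measures obtained by reweighting it by $(g-s)^+$ and $(s-g)^+$. Then

$$w^h=\sup_{\tau\ge h}\Big\{\int\delta_\tau\,d\nu^--\ell\int\delta_\tau\,d\nu^+\Big\},\qquad \delta_\tau(\theta)=\mathrm E\big[e^{-(\tau-h)/M}\,\big|\,\theta\big].\tag{3}$$

This value is continuous in $(\nu^-,\ell\nu^+)$ in total variation. It is also the limit of the values obtained by restricting $\tau$ to finer and longer finite grids starting at $h$, together with $\infty$. It therefore suffices to prove (2) for a compactly supported prior and such a grid. The posterior is then defined for all real $x$, and $\ell(t,\cdot)$ increases continuously from $0$ to $\infty$.

Consider first a change in $x$ at fixed $t$. With $\beta$ the discount factor between grid dates, the values satisfy

$$w=\max\{c,\ \beta\,\mathrm E_0w_{\rm next}\},\qquad y=\max\{0,\ -(1-\beta)c+\beta\,\mathrm E_0y_{\rm next}\},$$

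with $w=c^+$ at the last date. Raising $x$ lowers $c$ and raises $\nu^-$ in the likelihood-ratio order. It therefore raises the next value of $X$ stochastically. By backward induction, $w$ is nonincreasing and $y$ nondecreasing in $x$. The same then holds for $w^h$ and $w^h-c$, respectively.

It follows that an optimal rule stops at the first grid date at which $X$ lies in a lower half-line. Since the increments of $X$ increase stochastically with $\theta$, this rule has a nonincreasing $\delta_\tau$.

Now take a state $(v,x)$ and $t\ge v$, and choose $x'$ with $\ell(t,x')=\ell(v,x)$. Because $\ell$ is the same at both states, the measures $\nu^+$ and $\nu^-$ at $(t,x')$ have a common density with respect to their counterparts at $(v,x)$, namely

$$f(\theta)\propto e^{\theta(x'-x)-(t-v)\psi(\theta)}.$$

As $f$ is log-concave, $\{f\ge1\}$ is an interval. As $f$ has mean one under both measures, this interval contains types with $g<s$ and types with $g>s$. Passing to $(t,x')$ therefore moves $\nu^-$ up and $\nu^+$ down in first-order stochastic dominance. Using at $(v,x)$ the rule that is optimal at $(t,x')$, we obtain $w^h(t,x')\le w^h(v,x)$ from (3). Together with the monotonicity in $x$, this proves (2).

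Part (i) is (2) with $h=0$. For (ii), note that $w^h\le e^{h/M}w$ and $w_0=c_0$. If $\ell_t\ge\ell_0$, then $w_t\le c_0$. If $\ell_t\le\ell_0$, then (2) gives $w^h(\pi_t)-w_t\le w^h(\pi_0)-c_0$. In either case,

$$w^h(\pi_t)-w_t\le(e^{h/M}-1)\,c_0 .$$

The left side is the conditional expectation of $w_{t+h}-w_t$. Summing over a partition and letting $h\to0$ proves (ii). ■

## 3 The $N$-Player Strategic Problem

There are $N\ge2$ players with a common prior. Actions and outcomes are public, and the players' arms are independent given $\theta$. A Markov strategy is a Borel function $k_n(\pi)\in[0,1]$, the fraction of time that player $n$ gives to $R$. It is *pure* if it takes only the values $0$ and $1$. The *intensity* of experimentation is $K=\sum_nk_n$, and $K_{\neg n}=K-k_n$.

We define play by a time change, so that no regularity of strategies is needed. The amount $t$ is reached at calendar time

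$$A_t=\int_0^t\frac{dv}{K(\pi_v)} .$$

The total amount of experimentation is $\zeta=\sup\{t:A_t<\infty\}$. If $A_\zeta<\infty$, all players receive $s$ from that calendar time on. Player $n$'s payoff is

$$u_n(\pi_0)=s+\mathrm E\int_0^\zeta e^{-A_t}\,\frac{k_n}{K}\,[g(\pi_t)-s]\,dt .$$

In a *Markov perfect equilibrium* (MPE), no player gains from another Markov strategy at any initial belief. Symmetric MPE exist in both environments (Lemma A.1).

A set of beliefs is *negligible* if, from every initial belief, the times $t<\zeta$ at which $\pi_t$ lies in it almost surely have Lebesgue measure zero. **All statements about equilibrium actions are understood to hold outside a negligible set.** Statements about payoffs hold everywhere.

As for the team, put $y_n=(u_n-s)/e$ and $w_n=y_n+c$. Let $T_j=\min\{\zeta,\inf\{t:A_t\ge j\}\}$.

**Lemma 3.1** *In any MPE:*

*(i) $c^+\le w_n\le1$.*

*(ii) Up to each $T_j$, the process $w_n(\pi_t)$ is right-continuous with left limits and has drift*

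$$b_n=\frac{y_n+k_nc}{K}\ge0 .$$

*If $A_\zeta<\infty$, then $y_n(\pi_\zeta)=0$.*

*(iii) If $k_n>0$, then $b_n\ge c$, or equivalently $y_n\ge K_{\neg n}c$.*

PROOF: See the Appendix. ■

Part (iii) is the familiar condition that an experimenter's private benefit must cover her opportunity cost. In Cripps, Keller and Rady (2002), it says that her payoff lies on or above the relevant diagonal. Since $N\ge K+1-k_n$, we also have

$$Nb_n\ge y_n+k_nc+(1-k_n)b_n .\tag{4}$$

The next lemma is a version of the comparison argument for reflected backward equations (El Karoui et al., 1997). We use the Tanaka–Meyer inequality: for any semimartingale $Z$, the process $Z^+-\int 1_{\{Z_->0\}}\,dZ$ is nondecreasing (Protter, 2005, Chapter IV).

**Lemma 3.2 (Comparison)** *Fix an MPE, an initial belief and a set $J$ of players. Let $F$ be a bounded adapted process, right-continuous with left limits, with $F\ge c$ and drift at most $\gamma$. Suppose that, for almost all $t<\zeta$, we have $b_n\ge\gamma$ for every $n\in J$ with $w_n=\max_{i\in J}w_i>F$. Then $w_n(\pi_0)\le F_0$ for all $n\in J$.*

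PROOF: Let $U=\max_{n\in J}w_n-F$ and fix $\epsilon>0$. Let $\sigma$ be the earlier of $\zeta$ and the first time that $U\le\epsilon$. Since $U_t\le\ell_t\to0$, $\sigma$ is finite.

Before $\sigma$, some player has $y_n>\epsilon$, so $\epsilon/K\le\sum_nb_n+\ell$. By Lemma 3.1, $\mathrm E_0\int_0^\zeta b_n\,dt\le1$. Hence $A_\sigma<\infty$, and $T_j\ge\sigma$ for all large $j$. Also $U_\sigma\le\epsilon$: by right-continuity if $\sigma<\zeta$, and by Lemma 3.1(ii) if $\sigma=\zeta$.

By repeated use of the Tanaka–Meyer inequality, the drift of $\max_{n\in J}w_n$ is at least $b_n$ for some player attaining the maximum. So $U$, stopped at $\min\{\sigma,T_j\}$, is a bounded submartingale. Letting $j\to\infty$ gives $U_0\le\epsilon$. ■

## 4 Symmetric Equilibria

We now build a comparison process from the team's values $y$ and $w$. For a number $\alpha>1$, define

$$\omega_t=\inf_{v\le t}\max\Big\{w_v,\ \frac{\alpha\,y_v}{\alpha-1}\Big\},\qquad F_t=c_t+\alpha y_t-\int_0^{\alpha-1}\Big(y_t-\frac{z\,\omega_t}{\alpha}\Big)^+dz .\tag{5}$$

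Here $\omega>0$, because $e^{-t/M}w_t$ is a positive supermartingale. For fixed $\omega$, $F-c$ is a concave function of $y$ whose slope

$$\phi=\max\{1,\ \alpha(1-y/\omega)\}$$

falls from $\alpha$ to $1$. The scale $\omega$ shrinks as information loses value.

**Lemma 4.1** *The process $F$ is bounded, and $y\le F-c\le\alpha y$. If $w$ has drift at most $d$, then $F$ has drift at most $\phi d$. Moreover,*

$$\frac{\phi\,w}{\alpha}\le\max\Big\{c,\ \frac{2F}{\alpha^2+1}\Big\}.\tag{6}$$

PROOF: The first claims follow from $1\le\phi\le\alpha$ and $0\le F-w\le\omega_0(\alpha-1)^2/(2\alpha)$.

Apply the Tanaka–Meyer inequality to each positive part in (5). Since $\omega$ is nonincreasing, we obtain

$$dF\le dc+\phi_-\,dy=\phi_-\,dw-(\phi_--1)\,dc .$$

As $c$ has nonnegative drift, $F$ has drift at most $\phi d$.

Put $\bar y=\alpha y/(\alpha-1)$. By Lemma 2.1(i), $\min\{w_t,\bar y_t\}\le\max\{w_v,\bar y_v\}$ for all $v\le t$. So $\omega_t$ lies between $w_t$ and $\bar y_t$, and there are two cases.

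If $\bar y\le\omega\le w$, then $\phi=\alpha(1-y/\omega)\le\alpha(1-y/w)=\alpha c/w$.

If $w\le\omega\le\bar y$, then $\phi=1$ and

$$F=w+\frac{(\alpha-1)^2}{2\alpha}\,\omega\ \ge\ \frac{\alpha^2+1}{2\alpha}\,w .$$

In both cases (6) holds. ■

Say that player $n$ *never sits out* if $k_n>0$ whenever $K>0$. In a symmetric equilibrium, nobody sits out.

**Proposition 4.1 (Square-root law)** *Consider environment (A) or (B), and let $M=\sqrt{2N-1}$. In any MPE, the payoff of a player who never sits out satisfies*

$$u_n-s\le M\,(V_M-s)$$

*at every belief. In any symmetric MPE, therefore, nobody experiments at beliefs where a team of $\sqrt{2N-1}$ stops.*

PROOF: Take $\alpha=M$, so that $\alpha^2+1=2N$. Since $w$ has drift at most $w/M$, Lemma 4.1 shows that $F$ has drift at most $\max\{c,F/N\}$.

For a player who never sits out, Lemma 3.1(iii) gives $b_n\ge c$ whenever $K>0$, and then (4) gives $b_n\ge w_n/N$. So Lemma 3.2 applies with $J=\{n\}$. At the initial belief, which is arbitrary, it yields $y_n\le F_0-c_0\le My$.

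Where the team stops, we thus have $y_n=0$ and $c=w>0$. In a symmetric equilibrium, $k_n>0$ would imply $y_n\ge(N-1)k_nc>0$. ■

**Proposition 4.2 (Sharpness)** *For every $N\ge2$ and $1\le M<\sqrt{2N-1}$, there is a two-type bandit with a symmetric MPE in which the players experiment on an interval of beliefs where a team of $M$ stops.*

PROOF: Let a bad arm break down at rate $\rho$ and a good arm never. This is the fully revealing case of Keller and Rady (2015), whose solution we rederive in our notation. Under $\mathrm P_0$, $\ell$ grows at rate $\rho$ until it jumps to zero. By (1), the team has $w=\max\{c,\rho M/(1+\rho M)\}$, so it stops if and only if $1/\ell\ge1+\rho M$.

Let $H(x)=x-1-\ln x$, and define $\tilde\ell<\hat\ell<1$ by

$$1-\hat\ell=\frac{\rho}{1+\rho N},\qquad H(1/\tilde\ell)=H(1/\hat\ell)+\rho(N-1)(1/\hat\ell-1).$$

Consider the continuous function

$$y_n(\ell)=\begin{cases}0&\text{if }\ell\le\tilde\ell,\\ (\ell/\rho)\,[H(1/\tilde\ell)-H(1/\ell)]&\text{if }\tilde\ell\le\ell\le\hat\ell,\\ \ell-1/(1+\rho N)&\text{if }\ell\ge\hat\ell.\end{cases}$$

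The drift of $w_n=y_n+c$ is $\rho(\ell y_n'-y_n)$. It equals $0$, $c$ and $w_n/N$ on the three intervals. Also, $y_n$ is nondecreasing and meets $(N-1)c$ at $\hat\ell$. By Lemma A.1, it is the payoff of a symmetric MPE in which the players experiment exactly when $\ell>\tilde\ell$.

Now let $\rho\to0$. Then $1/\hat\ell-1\sim\rho$, and $H(1+x)\sim x^2/2$ for small $x$. Hence $H(1/\tilde\ell)\sim\rho^2(2N-1)/2$, that is,

$$1/\tilde\ell-1\sim\rho\sqrt{2N-1}.$$

For small $\rho$, this exceeds $\rho M$. ■

## 5 Asymmetric Equilibria

By Proposition 4.1, a player who earns more than $s$ beyond the square-root bound must sometimes sit out while others work. Turn-taking is therefore essential for such gains. We now show that no form of it sustains a high intensity far beyond the bound.

**Proposition 5.1 (All Markov equilibria)** *Consider environment (A) or (B). Let $m\ge1$ be an integer and $M=\sqrt{2N(1+1/m)}$. In any MPE, at beliefs where a team of $M$ stops,*

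$$K\le m\qquad\text{and}\qquad u_n-s\le\frac{m^2}{m+1}\,[s-g(\pi)]\quad\text{for all } n.$$

*In particular, $K\le1$ wherever a team of $2\sqrt N$ stops.*

PROOF: Put $\eta=m/(m+1)$. If $K>m$, at least $m+1$ players are active, and the least active of them has $K_{\neg n}\ge\eta K$. By Lemma 3.1(iii),

$$K>m\ \text{ and }\ c>0\quad\Longrightarrow\quad\max_ny_n\ge\eta Kc.\tag{7}$$

Start at a belief where the team stops, so that $y_0=0$ and $c_0>0$. Define $F$ by (5) with $\alpha=\eta M=\sqrt{2\eta N}>1$. By Lemma 2.1(ii), $w$ has drift at most $\min\{c_0,w\}/M$. By Lemma 4.1, $F$ then has drift at most

$$\gamma=\min\big\{\eta c_0,\ \max\{\eta c,\ F/N\}\big\}.$$

We apply Lemma 3.2 to the process $F+m\eta c_0$ and the set of all players. Let $n$ be a player with the highest payoff, and suppose that $w_n>F+m\eta c_0$. Then $y_n>m\eta c_0$. We check that $b_n\ge\gamma$ in each of three cases.

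- If $c\le0$, then $b_n=[w_n-(1-k_n)c]/K\ge w_n/N\ge F/N\ge\gamma$.
- If $c>0$ and $K\le m$, then $b_n\ge y_n/m\ge\eta c_0\ge\gamma$.
- If $c>0$ and $K>m$, then $b_n\ge y_n/K\ge\eta c$ by (7). This suffices if $c\ge c_0$. If $c<c_0$, then (4) gives in addition $Nb_n\ge y_n+\eta c=w_n-(1-\eta)c\ge F$, because $m\eta\ge1-\eta$.

Since $F_0=c_0$, Lemma 3.2 yields $y_n(\pi_0)\le m\eta c_0$ for all $n$. This is the payoff bound. It holds at every belief where the team stops, and by (7) it rules out $K>m$ there. ■

The order $\sqrt N$ cannot be improved. In the equilibrium of Proposition 4.2, the intensity is $Ny_n/[(N-1)c]$ on $[\tilde\ell,\hat\ell]$. As $\rho\to0$, its value at the cut-off of a team of $M<\sqrt{2N-1}$ tends to

$$\frac{N\,(2N-1-M^2)}{2M\,(N-1)} .$$

For $M=(1-\epsilon)\sqrt{2N}$, this is unbounded in $N$. For $M=(1+\epsilon)\sqrt{2N}$, Proposition 5.1 bounds the intensity in every MPE by a number that depends only on $\epsilon$. In large groups, $\sqrt{2N}$ is thus the exact team size beyond which intensity must stay bounded.

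## 6 Good News

For the rest of the analysis we assume environment (A), and that $L$ has no downward jumps. This covers the Poisson bandits of Cripps, Keller and Rady (2002), and any combination of good-news jumps with Brownian noise.

Let $p$ be the probability of the good type, and let $\mu_M>0$ solve $\ln\mathrm E_0L_1^{-\mu}=1/M$. The process $\ell$ reaches any lower level $a$ without overshooting it, with expected discount factor $(\ell/a)^{-\mu_M}$. Optimising over $a$ gives the known team solution (see Cohen and Solan, 2013):

$$a=\frac{\mu_M}{1+\mu_M},\qquad w(\ell)=(1-a)(\ell/a)^{-\mu_M}\quad\text{for }\ell\ge a,$$

and $w=c$ otherwise. Write $p_M^*$ for the belief at which $\ell=a$.

**Proposition 6.1 (A bound independent of $N$)** *With two types and no downward jumps, a player who never sits out has $u_n-s\le2(V_2-s)$ in any MPE. For every $N$, nobody experiments at beliefs $p\le p_2^*$ in a symmetric MPE.*

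PROOF: Let $M=2$ and $\mu=\mu_2$. For $1\le\kappa\le1/a$, put

$$w_\kappa(\ell)=\kappa w(\ell/\kappa),\qquad y_\kappa(\ell)=\kappa y(\ell/\kappa),\qquad v(\kappa)=(1+\mu)(1-1/\kappa).$$

The function $v$ rises from $0$ to $1$. Define

$$F=c+2y-\int_1^{1/a}y_\kappa\,2vv'\,d\kappa=2w-\int_1^{1/a}(w_\kappa-\kappa+1)\,2vv'\,d\kappa .$$

As $y$ is convex with $y(0)=0$, we have $0\le y_\kappa\le y$. So $F$ is bounded and $c\le F\le c+2y$.

Each $w_\kappa$ is convex and nonincreasing, so $w_\kappa(\ell_t)$ is a submartingale. Its drift equals $w_\kappa/2$ while $\ell>a\kappa$, and there $w_\kappa=\kappa^{1+\mu}w$. Hence $F$ has drift at most $w=c$ when $\ell\le a$. When $\ell>a$, it has drift at most

$$w\Big(1-\int_1^{\bar\kappa}\kappa^{1+\mu}vv'\,d\kappa\Big),\qquad\bar\kappa=\frac{\min\{\ell,1\}}{a}.\tag{8}$$

Since $v'\le(1+\mu)/\kappa$, the derivative of $(1-v)\kappa^{1+\mu}$ is at least $-\kappa^{1+\mu}vv'$. So (8) is at most $w\,(1-v(\bar\kappa))\,\bar\kappa^{1+\mu}$, which equals $c^+$.

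A player who never sits out has $b_n\ge c^+$, so Lemma 3.2 gives $y_n\le2y$. The claim about symmetric equilibria follows as in Proposition 4.1. ■

The bound for asymmetric equilibria improves in the same way.

**Proposition 6.2 (All Markov equilibria with good news)** *Assume two types and no downward jumps, and let $N$ be arbitrary.*

*(i) In any MPE, at beliefs $p\le p_2^*$, we have $K<2$ and $u_n-s\le p\,[g(1)-s]/(1+\mu_2)$.*

*(ii) In any pure-strategy MPE, at beliefs $p\le p_1^*$, at most one player experiments and $u_n-s\le p\,[g(1)-s]/(1+\mu_1)$.*

PROOF: Let $M=2$ in case (i) and $M=1$ in case (ii). By Lemma 3.1(iii), $K<2$ wherever all players have $y_n<c$. In either case, $K\le M$ at such beliefs.

Suppose we know that $K\le M$ on $\{\ell<\delta\}$ for some $\delta$ with $0\le\delta<1/(2-a)$. Let $G(\ell)=1-\ell$ for $\ell<\delta$, and $G(\ell)=1-a\delta$ otherwise. Let $T$ be an independent exponential time with mean $M$, and put $F(\ell)=\mathrm E_0G(\ell L_T)$. Then $F(\ell_t)$ has drift $(F-G)/M$.

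We use the Wiener–Hopf factorisation for Lévy processes without downward jumps (Kyprianou, 2014, Chapter 6). It states that $\ln L_T$ is distributed as $Y-I$, where $Y\ge0$ and $I$ is an independent exponential variable with rate $\mu_M$. Averaging over $I$ gives

$$F(\ell)=1-a\,\mathrm E\min\{\ell e^{Y},\delta\}.$$

Since $a\,\mathrm Ee^Y=\mathrm E_0L_T\le1$, we have $c\le F\le1-a\min\{\ell,\delta\}$.

On $\{\ell\ge\delta\}$, $F=G$ and the drift of $F$ is zero. On $\{\ell<\delta\}$, the drift is $(F-c)/M$, which is at most $y_n/K\le b_n$ whenever $w_n>F$. Lemma 3.2 therefore gives

$$w_n\le1-a\min\{\ell,\delta\}\qquad\text{for all } n.\tag{9}$$

By (9), $y_n<c$ whenever $\ell<(1+a\delta)/2$. So our supposition holds with $\delta$ replaced by $(1+a\delta)/2$. It holds trivially for $\delta=0$, and the iterates converge to $1/(2-a)>a$. After finitely many steps, (9) thus holds with $\delta>a$. For $\ell\le a$, it gives $y_n\le\ell/(1+\mu_M)<c$, which proves both claims. ■

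Under full information, the surplus over the safe arm would be $p\,[g(1)-s]$, and a cooperative team approaches this as it grows. At these pessimistic beliefs, Markov equilibria capture at most a fixed fraction of that surplus, however many players there are.

## 7 Concluding Remarks

Encouragement offsets only a small part of free-riding in large groups. Measured by the beliefs at which they give up, $N$ players in a symmetric equilibrium are worth at most $\sqrt{2N-1}$ cooperators, and at most two when there are two types and no bad-news jumps. Turn-taking can extend the range of experimentation, but not its speed far beyond these bounds.

The square-root bound is a worst case over news processes, and a given process may fall well short of it. It is also most informative at pessimistic beliefs. At optimistic ones all players experiment, and a large group can earn more than a small team.

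Two questions remain open here. The first is whether the bound of Proposition 6.1 holds for all priors when beliefs never jump down. The second concerns types that are not ordered. The proof of Proposition 4.1 uses the order only through Lemma 2.1(i), so a failure of the square-root law would require that learning can raise the team's advantage over both arms at once.

## Appendix

Changing measure in the definition of $u_n$ gives

$$y_n(\pi_0)=\mathrm E_0\int_0^\zeta e^{-A_t}f_t\,dt,\qquad f=\lambda\ell-\frac{k_nc}{K}.\tag{A.1}$$

The term $\lambda\ell$ accounts for fully revealing good news, after which player $n$ uses $R$ forever. The integral converges absolutely, since $A_t\ge t/N$ and $|f|\le(1+\lambda)(1+\ell)$. Moreover, $e^{-t/N}\ell_t$ is a constant multiple of the conditional expectation of $\int_t^\infty e^{-v/N}\ell_v\,dv$. It is therefore uniformly integrable over stopping times. This justifies the optional sampling and the limits below.

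**Proof of Lemma 3.1**

(i) Always playing $S$ yields $s$, and always playing $R$ yields $g(\pi_0)$. No strategy yields more than the full-information payoff $g(\pi_0)+e(\pi_0)$.

(ii) Let

$$Z_t=1_{\{t<\zeta\}}\,e^{-A_t}y_n(\pi_t)+\int_0^{\min\{t,\zeta\}}e^{-A_v}f_v\,dv .$$

By (A.1) and the strong Markov property, $Z$ equals the conditional expectation of $Z_\infty$ at every stopping time. By the optional section theorem, it is a right-continuous martingale with left limits.

If $A_\zeta<\infty$, play restarted at $\pi_\zeta$ almost surely involves no experimentation, so $y_n(\pi_\zeta)=0$. The indicator can thus be dropped up to $T_j$. Integration by parts shows that $y_n$ has drift $y_n/K-f$ there. Adding the drift $\lambda\ell$ of $c$ gives $b_n$. Finally, $y_n+k_nc=k_nw_n+(1-k_n)y_n\ge0$.

(iii) Let $D$ be the set of beliefs at which $k_n>0$ and $y_n<K_{\neg n}c$. Let player $n$ halve $k_n$ on $D$, and mark the resulting quantities with primes. As $K/2\le K'\le K$, the amount $\zeta$ is unchanged and $A'\ge A$. Up to $T_j$, the process

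$$Z'_t=e^{-A'_t}y_n(\pi_t)+\int_0^te^{-A'_v}f'_v\,dv$$

has drift

$$e^{-A'}\,(y_n-K_{\neg n}c)\Big(\frac1K-\frac1{K'}\Big).$$

This is positive on $D$ and zero elsewhere. At $T_j$, the first term of $Z'$ is nonnegative and has expectation at most $\mathrm E_0\int_{T_j}^\zeta e^{-A}f\,dt$, which tends to zero. The gain from the deviation is therefore the expected integral of this drift over $[0,\zeta[$. In equilibrium, $D$ must be negligible. ■

**Symmetric equilibria**

Existence of a symmetric MPE is known for the Brownian and Poisson models with two types cited in the Introduction. The following lemma supplies the verification used in Proposition 4.2, and shows that Proposition 4.1 is never vacuous. Here $w$ denotes a candidate equilibrium value.

**Lemma A.1** *Let $w>0$ be a Borel function of the belief with $c^+\le w\le1$, and put $y=w-c$ and $b=\max\{c,w/N\}$. Suppose that $w(\pi_t)$ is right-continuous with left limits and has a drift $d\le b$, with $d=b$ whenever $y>0$. Then the strategy*

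$$k=\min\Big\{1,\frac{y}{(N-1)c}\Big\}\ \text{ if } c>0,\qquad k=1\ \text{ otherwise,}$$

*constitutes a symmetric MPE with $w_n=w$. Such a function exists in both environments.*

PROOF: Let the other players use $k$. For every $k'\in[0,1]$,

$$(K_{\neg n}+k')\,b\le y+k'c,$$

with equality at $k'=k$. Indeed, if $y\le(N-1)c$, then $b=c$ and $K_{\neg n}c=y$. Otherwise $b=w/N\ge c$ and $K_{\neg n}=N-1$.

Under any strategy $k'$ of player $n$, the process $e^{-A'}y+\int e^{-A'}f'$ therefore has nonpositive drift. As $y\ge0$, her normalised payoff (A.1) is at most $y$.

Under $k$ the drift is zero, because $K>0$, and hence $y>0$, at almost all $t<\zeta$. Furthermore, $e^{-A_{T_j}}y(\pi_{T_j})\to0$. This is clear if $A_\zeta=\infty$. If $A_\zeta<\infty$, then $y(\pi_\zeta)=0$, since otherwise right-continuity would keep $K$ away from zero just after $\zeta$. So $k$ yields exactly $y$.

For existence, define on functions with $c^+\le w\le1$ the operator

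$$\Gamma w=\sup_\tau\mathrm E_0\Big[\int_0^\tau e^{-t}\big(w_t-\max\{c_t,w_t/N\}\big)\,dt+e^{-\tau}c_\tau\Big].$$

The running reward lies in $[0,1]$ and is nondecreasing in $w$. So $\Gamma$ preserves the bounds, is monotone, commutes with increasing limits, and takes positive values. Approximation by finite grids shows that it preserves Borel measurability. Its iterates from $c^+$ thus increase to a fixed point $w$.

By optimal stopping theory, $w(\pi_t)$ is right-continuous with left limits and has drift at most $b$, with equality from any date until $y$ next reaches zero. It remains to exclude a singular part in its compensator. The fixed-point equation can be written as

$$y=\sup_\tau\mathrm E_0\int_0^\tau e^{-t}q_t\,dt,\qquad q=y-b+\lambda\ell .$$

Hence $y_t+\int_0^t|q_v|\,dv$ is a submartingale. The increments of the compensator of $w$ are thus bounded on both sides by those of absolutely continuous processes, so $w$ has a drift $d$ as required. ■
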